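\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Kf}{\mathcal K_{\mathrm{full}}}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Wc}{\mathcal W}
\newcommand{\bfe}{\mathbf e}
\newcommand{\bfj}{\mathbf j}
\newcommand{\bfk}{\mathbf k}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfr}{\mathbf r}
\newcommand{\rmax}{r_{\max}}
\newcommand{\Eq}{E^{\mathrm{quad}}}
\newcommand{\Er}{E^{\mathrm{red}}}

\begin{document}
\begin{flushright}
Claude. Autonomous unpublished manuscript
\end{flushright}

\begin{center}
\textbf{\large A short error analysis of the matrix-free Hermite--Galerkin product\\ on hyperbolic crosses}
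\end{center}
\vskip 0.5cm

\noindent\textbf{Abstract.}
The product of a Hermite--Galerkin matrix with a vector can be approximated by inserting truncated coordinate matrices into a polynomial potential. Brumm showed that, on a hyperbolic cross with parameter $K$, the errors due to quadrature and to index set reduction are componentwise $\mathcal O(K^{-\beta})$. This assumes that the vector has mixed decay of order $\beta$, that the basis is scaled to fit the cube on which the potential is interpolated, and that $K$ is large compared with the polynomial degree. His proofs count leaves in two families of binary trees. We derive both estimates from one elementary comparison lemma: truncation of the index set affects only entries near the cut, and the spectral theorem bounds the matrices being compared. The constants are explicit, and the estimate for the reduction error needs no relation between $K$ and the degree.

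\section*{Introduction}
Let the Schr\"odinger equation
\begin{align*}
 i\,\partial_t\psi=\tfrac12\left(-\Delta+|x|^2\right)\psi+W(x,t)\psi,\qquad x\in\R^N,
\end{align*}
be discretized by a Galerkin method with tensor products of Hermite functions indexed over a hyperbolic cross, see \cite{L08}, Chapter III.1. The expensive part of a time step is the product of the Galerkin matrix of $W$ with a vector $v$. Following an idea of Faou, Gradinaru and Lubich \cite{FGL09}, Brumm \cite{B15} replaces $W$ by a polynomial of degree at most $R$ in each variable and evaluates this polynomial at the sparse Galerkin matrices of $x_1,\dots,x_N$. For a fixed polynomial, the cost is proportional to the size of the basis.

The main result of \cite{B15} consists of its Theorems 1 and 2. They bound the two parts of the error of this fast algorithm, one due to quadrature and one due to index set reduction, by
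\begin{align*}
 C(\Rc,W,L,t)\,K^{-\beta}\qquad\text{and}\qquad C(N,\Rc,W,\beta,L,t)\,K^{-\beta}
\end{align*}
in each component. Here $K\gg R$ is the parameter of the cross, $\beta$ is the order of decay of $v$, and $\Rc$ indexes the Chebyshev interpolant of $W$ on $[-L,L]^N$. The basis is required to be scaled so that it fits this cube. Each of the two proofs unfolds the Hermite and Chebyshev recurrences into a binary tree, identifies the leaves that contribute, counts them by partial sums of binomial coefficients, and estimates their weights. The first also relies on cancellation in certain sums of Hermite function values, and the second stacks $N$ layers of trees.

In the present paper, we prove both theorems from a single lemma. The exact Galerkin matrix, its quadrature approximation and the matrix of the fast algorithm all arise by inserting coordinate matrices into the same polynomial, over three nested index sets. Two such matrices differ only near the boundary of the smaller set, where $v$ is small. We never need to compute the difference. A Chebyshev polynomial of a symmetric matrix with spectrum in $[-1,1]$ has norm at most $1$, and a product of such matrices has norm at most $1$ whether or not they commute. This bound takes the place of the trees, the binomial sums and the cancellation argument. Apart from basic linear algebra, we use only the Hermite recurrence, orthonormality and the degree of exactness of Gaussian quadrature.

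The ingredients have a history. The identity between insertion and Gaussian quadrature goes back to \cite{DC68,GW69}. It is standard for discrete variable representations \cite{LC00} and appears as Lemma 1 in \cite{B15}; we include a proof. That an entry of a matrix polynomial is unaffected by distant changes in a sparse matrix is also well known. Pozza and Tudisco \cite{PT18} prove it for general graphs by the argument we use. Combining polynomial exactness with a norm bound is familiar from Krylov methods \cite{S92}. Products of functions of truncated multiplication operators are studied in \cite{SS17}, where strong convergence is shown in the bounded case. Closest to our subject, after \cite{B15}, are Brumm's thesis \cite{B16} and the paper of Brumm and Kieri \cite{BK16}, which proves spectral accuracy for a Legendre version of the method. As we recall them, they use a projection argument for the quadrature error on full index sets, while the thesis retains trees for reduced sets. Discarding the part of $v$ that causes no error, as we do, is in the spirit of such a projection. We have not been able to consult the full texts of \cite{B16,BK16}, so our detailed comparisons are with \cite{B15}.

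Section \ref{sec:space} fixes the setting, and Section \ref{sec:fast} recalls the algorithm and its relation to quadrature. Section \ref{sec:error} contains the comparison lemma and the two theorems. Section \ref{sec:examples} shows by examples that the rate is sharp and that the scaling condition cannot be dropped.

\section{Semi-discretization in space}\label{sec:space}
\subsection{Hermite basis and index sets}
The Hermite functions $\varphi_k$, $k\in\N=\{0,1,\dots\}$, are real and orthonormal in $L^2(\R)$. Each $\varphi_k$ is a polynomial of degree $k$ times $e^{-x^2/2}$, and, with $\varphi_{-1}=0$,
\begin{align}\label{eq:rec}
 x\varphi_k(x)=\sqrt{\tfrac{k+1}{2}}\,\varphi_{k+1}(x)+\sqrt{\tfrac k2}\,\varphi_{k-1}(x).
\end{align}
For $\bfk\in\N^N$, put $\varphi_\bfk(x)=\prod_l\varphi_{k_l}(x_l)$. We write $(\cdot,\cdot)$ for the inner product of $L^2(\R^N)$ and $\bfe_l$ for the $l$th unit vector. Given an integer $K\ge1$, the hyperbolic cross and the full index set are
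\begin{align*}
 \Kc=\Big\{\bfk\in\N^N\,\Big|\,\prod_{l=1}^N(1+k_l)\le K+1\Big\}\ \subseteq\ \Kf=\{0,\dots,K\}^N.
\end{align*}

\subsection{Potential and scaling}
On $[-L,L]^N$, the potential is replaced by its Chebyshev interpolant
\begin{align*}
 W^{\mathrm{pol}}(x,t)=\sum_{\bfr\in\Rc}\alpha_\bfr(t)\,T_\bfr(x/L),\qquad T_\bfr(x)=\prod_{l=1}^NT_{r_l}(x_l),\qquad \Rc\subseteq\{0,\dots,R\}^N.
\end{align*}
The coefficients $\alpha_\bfr(t)$ are determined by $\Rc$, $W$, $L$ and $t$; in our proofs they may be any numbers. We write $\rmax=\max_l r_l$. The Chebyshev polynomials satisfy $T_r\big(\frac12(z+z^{-1})\big)=\frac12(z^r+z^{-r})$. Taking $|z|=1$, or $z$ real with $1\le|z|\le2$, gives
\begin{align}\label{eq:cheb}
 |T_r|\le1\ \text{ on }[-1,1],\qquad |T_r|\le2^r\ \text{ on }[-\tfrac54,\tfrac54].
\end{align}
The Galerkin basis is $S^{N/2}\varphi_\bfk(Sx)$, $\bfk\in\Kc$. The scale $S>0$ obeys the standing assumption of \cite{B15}, Section 1.4,
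\begin{align}\label{eq:scale}
 \Lambda:=SL\ \ge\ \sqrt{2(K+1)}+1.
\end{align}
Most formulas in \cite{B15} are written for $S=1$. We keep $S$, so that $K$ can grow while $L$ is fixed. After a change of variables, the Galerkin matrix of $W^{\mathrm{pol}}$ reads
\begin{align}\label{eq:galerkin}
 (\Wc_{\Kc,\mathrm{pol}})_{\bfj\bfk}=\sum_{\bfr\in\Rc}\alpha_\bfr(t)\,\big(\varphi_\bfj,T_\bfr(\cdot/\Lambda)\varphi_\bfk\big),\qquad \bfj,\bfk\in\Kc.
\end{align}

\section{The fast algorithm}\label{sec:fast}
\subsection{Insertion of coordinate matrices}
For a finite set $\Ic\subset\N^N$, the $l$th coordinate matrix is $X_\Ic^{(l)}=\big((\varphi_\bfj,x_l\varphi_\bfk)\big)_{\bfj,\bfk\in\Ic}$. It is real and symmetric. By \eqref{eq:rec}, its only nonzero entries link two neighbors $\bfk$ and $\bfk+\bfe_l$ in $\Ic$, and they equal $\sqrt{(k_l+1)/2}$. The fast algorithm multiplies a vector by
\begin{align*}
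 W^{\mathrm{pol}}(X_\Kc,t)=\sum_{\bfr\in\Rc}\alpha_\bfr(t)A_\Kc^\bfr,\qquad\text{where}\quad
 A_\Ic^\bfr=T_{r_1}\big(X_\Ic^{(1)}/\Lambda\big)\cdots T_{r_N}\big(X_\Ic^{(N)}/\Lambda\big).
\end{align*}

\subsection{Relation to Gauss--Hermite quadrature}
The Gauss--Hermite rule with $M+1$ nodes has the zeros of $\varphi_{M+1}$ as its nodes. It integrates $p(x)e^{-x^2}$ over $\R$ exactly for all polynomials $p$ of degree at most $2M+1$, see \cite{G12}, Chapter 3.2. With a \emph{box}
\begin{align*}
 \Bc=\{0,\dots,M_1\}\times\dots\times\{0,\dots,M_N\}
\end{align*}
we associate the product rule $\int f\approx\sum_\xi\omega_\xi f(\xi)$ that has $M_l+1$ nodes in direction $l$. It is exact for the integral $(\varphi_\bfj,T_\bfr(\cdot/\Lambda)\varphi_\bfk)$ if
\begin{align}\label{eq:exact}
 j_l+k_l+r_l\le2M_l+1\qquad\text{for all }l.
\end{align}
Applying the rule of the box $\Kf$ to the integrals in \eqref{eq:galerkin} defines the matrix $\Wc_{\Kc,\mathrm{pol}}^{\mathrm{GH}(K)}$.

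\begin{lemma}\label{lem:quad}
For every box $\Bc$ and all $\bfj,\bfk\in\Bc$,
\begin{align*}
 (A_\Bc^\bfr)_{\bfj\bfk}=\sum_\xi\omega_\xi\,\varphi_\bfj(\xi)\,T_\bfr(\xi/\Lambda)\,\varphi_\bfk(\xi).
\end{align*}
\end{lemma}
\begin{proof}
For a node $\xi$, let $u_\xi=(\varphi_\bfk(\xi))_{\bfk\in\Bc}$. Since $\varphi_{M_l+1}(\xi_l)=0$, the recurrence \eqref{eq:rec} says that $X_\Bc^{(l)}u_\xi=\xi_lu_\xi$. Hence $A_\Bc^\bfr u_\xi=T_\bfr(\xi/\Lambda)u_\xi$. The rule is exact for $(\varphi_\bfj,\varphi_\bfk)=\delta_{\bfj\bfk}$, so $I=\sum_\xi\omega_\xi u_\xi u_\xi^{\mathrm T}$. Multiply this identity from the left by $A_\Bc^\bfr$.
\end{proof}

\section{Error analysis}\label{sec:error}
\subsection{Preliminaries}
\textit{The two errors:} The errors due to quadrature and to index set reduction are
\begin{align*}
 \Eq=\Wc_{\Kc,\mathrm{pol}}-\Wc_{\Kc,\mathrm{pol}}^{\mathrm{GH}(K)},\qquad
 \Er=W^{\mathrm{pol}}(X_\Kc,t)-\Wc_{\Kc,\mathrm{pol}}^{\mathrm{GH}(K)}.
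\end{align*}
The total error of the fast algorithm on a vector $v\in\C^{\Kc}$ is $\Er v-\Eq v$.

\smallskip\noindent
\textit{Decay of the vector:} We assume that, for some real $\beta\ge1$,
\begin{align}\label{eq:decay}
 |v_\bfk|\le\prod_{l=1}^N\max(k_l,1)^{-\beta},\qquad\bfk\in\Kc.
\end{align}
This is the assumption of \cite{B15}, with the implied constant normalized to $1$ by linearity. We extend $v$ by zero outside $\Kc$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $\Kc\subseteq\Ic\subseteq\Bc$, where $\Bc$ is a box, and let $\bfj\in\Kc$, $\bfr\in\N^N$. Let $\Dc$ be the set of $\bfk\in\Kc$ for which there is an $\bfm\in\Bc\setminus\Ic$ with
\begin{align}\label{eq:detour}
 |j_l-m_l|+|m_l-k_l|\le r_l\qquad\text{for all }l.
\end{align}
Then, for every $v\in\C^\Kc$,
\begin{align*}
 \big|(A_\Bc^\bfr v)_\bfj-(A_\Ic^\bfr v)_\bfj\big|\le2\gamma\Big(\sum_{\bfk\in\Dc}|v_\bfk|^2\Big)^{1/2},\qquad
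 \gamma=\prod_{l=1}^N\ \max_{|x|\le\sqrt{2M_l}}|T_{r_l}(x/\Lambda)|.
\end{align*}
\end{lemma}
\begin{proof}
\textit{Locality:} Expand $A_\Bc^\bfr$ into monomials $(X_\Bc^{(1)})^{s_1}\cdots(X_\Bc^{(N)})^{s_N}$ with $s_l\le r_l$. By the definition of a matrix product, the $(\bfj,\bfk)$ entry of a monomial is a sum over walks from $\bfj$ to $\bfk$ in $\Bc$ with $s_l$ unit steps in direction $l$. Replacing $\Bc$ by $\Ic$ deletes the walks that visit some $\bfm\in\Bc\setminus\Ic$ and leaves the other summands unchanged. Any visited $\bfm$ satisfies \eqref{eq:detour}. Thus $(A_\Bc^\bfr)_{\bfj\bfk}=(A_\Ic^\bfr)_{\bfj\bfk}$ for $\bfk\in\Kc\setminus\Dc$, and we may set $v$ to zero outside $\Dc$ without changing either side of the claim.

\textit{Norm bound:} The symmetric matrices $X_\Bc^{(l)}$ and $X_\Ic^{(l)}$ have at most two nonzero entries in each row, each of modulus at most $\sqrt{M_l/2}$. Their eigenvalues therefore lie in $[-\sqrt{2M_l},\sqrt{2M_l}]$. The spectral theorem, applied to one factor at a time, gives $\|A_\Bc^\bfr\|_2\le\gamma$ and $\|A_\Ic^\bfr\|_2\le\gamma$. So each of the two terms on the left has modulus at most $\gamma\|v\|_2$.
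\end{proof}

\subsection{Error $\Eq$ due to quadrature}
\begin{theorem}\label{thm:quad}
Assume \eqref{eq:scale}, \eqref{eq:decay} and $K\ge2R-3$. Then, for all $\bfj\in\Kc$,
\begin{align}\label{eq:quadbound}
 \big|(\Eq v)_\bfj\big|\le\sum_{\bfr\in\Rc,\ \rmax\ge2}|\alpha_\bfr(t)|\;2^{\rmax+1}\sqrt{\rmax}\;(K+2-\rmax)^{-\beta}.
\end{align}
In particular, if $K\ge2\beta R$, then
\begin{align*}
 \big|(\Eq v)_\bfj\big|\le C(\Rc,W,L,t)\,K^{-\beta},\qquad
 C(\Rc,W,L,t)=\sum_{\bfr\in\Rc,\ \rmax\ge2}|\alpha_\bfr(t)|\;2^{\rmax+2}\sqrt{\rmax}.
\end{align*}
\end{theorem}
\begin{proof}
We have $R\le(K+3)/2\le K+1$. Moreover,
\begin{align}\label{eq:axis}
 \bfk\in\Kc,\quad k_l\ge K+2-R\qquad\Longrightarrow\qquad\bfk=k_l\bfe_l,
\end{align}
because a second nonzero component would give $\prod_i(1+k_i)\ge2(K+3-R)>K+1$.

\textit{Choice of the box:} Fix $\bfj$ and $\bfr$. If $j_l+r_l\le K+1$ for all $l$, then the term $\bfr$ contributes no error, by \eqref{eq:exact}. Otherwise, fix $l$ with $j_l\ge K+2-r_l$. Then $r_l\ge2$, and $\bfj=j_l\bfe_l$ by \eqref{eq:axis}. Let $\Bc$ be the box with $M_l=K+\lfloor r_l/2\rfloor$ and $M_i=K$ for $i\ne l$. It satisfies \eqref{eq:exact} for this $\bfj$ and all $\bfk\in\Kc$. By Lemma \ref{lem:quad}, the contribution of $\bfr$ to $(\Eq v)_\bfj$ is therefore
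\begin{align*}
 \alpha_\bfr(t)\big[(A_\Bc^\bfr v)_\bfj-(A_{\Kf}^\bfr v)_\bfj\big].
\end{align*}

\textit{Comparison:} Apply Lemma \ref{lem:comp} with $\Ic=\Kf$. By \eqref{eq:scale}, we have $2K\le\Lambda^2$ and $2M_l\le3K+1\le(\frac54\Lambda)^2$, so \eqref{eq:cheb} gives $\gamma\le2^{r_l}$. Every $\bfm\in\Bc\setminus\Kf$ has $m_l\ge K+1$. Since $j_l\le K$, condition \eqref{eq:detour} forces $k_l\ge K+2-r_l$ for $\bfk\in\Dc$. Hence $|\Dc|\le r_l$ by \eqref{eq:axis}, and $|v_\bfk|\le(K+2-r_l)^{-\beta}$ on $\Dc$. Using $r_l\le\rmax$ and summing over $\bfr$ proves \eqref{eq:quadbound}. For $K\ge2\beta R$, Bernoulli's inequality gives $(K-R)^\beta\ge K^\beta(1-\beta R/K)\ge K^\beta/2$, and the second claim follows.
\end{proof}

\noindent\textit{Remarks:} The range $K\ge2R-3$ and the factor $(K+2-\rmax)^{-\beta}$ are those reached in the proof of Theorem 1 in \cite{B15}, which then passes to $K^{-\beta}$ on the grounds that $K\gg R$. The condition $K\ge2\beta R$ makes this step quantitative. The weight of $\alpha_\bfr$ is of order $\rmax^{5/2}2^{\rmax}$ there and of order $\rmax^{1/2}2^{\rmax}$ here. If also $K\ge R^2/8$, then $2M_l\le2K+2\sqrt{2K}\le\Lambda^2$. In that case $\gamma\le1$, and the factor $2^{\rmax}$ can be deleted from both bounds.

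\subsection{Error $\Er$ due to index set reduction}
\begin{theorem}\label{thm:red}
Assume \eqref{eq:scale} and \eqref{eq:decay}. Then, for all $\bfj\in\Kc$,
\begin{align*}
 \big|(\Er v)_\bfj\big|\le C(N,\Rc,W,\beta,L,t)\,K^{-\beta},
\end{align*}
where
\begin{align}\label{eq:cred}
 C(N,\Rc,W,\beta,L,t)=2\sum_{\bfr\in\Rc}|\alpha_\bfr(t)|\prod_{l=1}^N\sqrt{2r_l+1}\,(r_l+2)^\beta.
\end{align}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:quad}, the contribution of $\bfr$ to $(\Er v)_\bfj$ is $\alpha_\bfr(t)\big[(A_\Kc^\bfr v)_\bfj-(A_{\Kf}^\bfr v)_\bfj\big]$. Apply Lemma \ref{lem:comp} with $\Ic=\Kc$ and $\Bc=\Kf$. By \eqref{eq:cheb} and \eqref{eq:scale}, $\gamma\le1$. Each $\bfk\in\Dc$ has $|j_l-k_l|\le r_l$ for all $l$, so $|\Dc|\le\prod_l(2r_l+1)$. The index $\bfm$ that goes with $\bfk$ in \eqref{eq:detour} lies outside $\Kc$, so
\begin{align*}
 K<\prod_{l=1}^N(1+m_l)\le\prod_{l=1}^N(1+k_l+r_l)\le\prod_{l=1}^N(r_l+2)\max(k_l,1).
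\end{align*}
By \eqref{eq:decay}, this gives $|v_\bfk|\le K^{-\beta}\prod_l(r_l+2)^\beta$ on $\Dc$. Summing over $\bfr$ proves the claim.
\end{proof}

\noindent\textit{Remarks:} The hypothesis $K\gg R$ of Theorem 2 in \cite{B15} is not needed. The constant \eqref{eq:cred} depends only on the parameters allowed by that theorem. It differs from the expression displayed at the end of the proof in \cite{B15}. That expression cannot be taken literally: it depends on $\bfj$, and it gives weight zero to every $\bfr$ with a vanishing component, although such terms do cause errors, see Section \ref{sec:examples}. It also contains binomial coefficients that grow exponentially in $r_l$, whereas the weights in \eqref{eq:cred} grow polynomially.

\section{Examples}\label{sec:examples}
The following computations are not needed for the proofs. They explain the form of the hypotheses and of the constants.

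\smallskip\noindent
\textit{The rate and the scaling condition:} Take $N\ge2$, $W^{\mathrm{pol}}(x)=T_2(x_1/L)=2x_1^2/L^2-1$ and $v_\bfk=\prod_l\max(k_l,1)^{-\beta}$. Between indices of $\Kc$, the only walks that truncation to $\Kf$ or to $\Kc$ can delete are $\bfj\to\bfj+\bfe_1\to\bfj$. Such a walk contributes $(j_1+1)/\Lambda^2$. Hence, for $K+1=2^{N-1}n$ with an integer $n\ge2$,
\begin{align*}
 (\Eq v)_{(K,0,\dots,0)}=\frac{K+1}{\Lambda^2}\,K^{-\beta},\qquad
 (\Er v)_{(n-1,1,\dots,1)}=-\frac{n}{\Lambda^2}\,(n-1)^{-\beta}.
\end{align*}
With equality in \eqref{eq:scale} and $n\to\infty$, the moduli are asymptotic to $\frac12K^{-\beta}$ and $\frac12\,2^{(N-1)(\beta-1)}K^{-\beta}$. Thus the rate in both theorems is sharp, and for $\beta>1$ the constant in Theorem \ref{thm:red} must grow exponentially with $N$. If instead $\Lambda$ is held fixed, both errors are of order $K^{1-\beta}$. So \eqref{eq:scale} cannot be omitted from either theorem.

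\smallskip\noindent
\textit{The meaning of $K\gg R$:} Take $N=1$, $K\ge2$ and $W^{\mathrm{pol}}(x)=T_3(x/L)$. Let $v_{K-1}=(K-1)^{-\beta}$ be the only nonzero component of $v$. The walk $K\to K+1\to K\to K-1$ gives
\begin{align*}
 (\Eq v)_K=\frac{(K+1)\sqrt{2K}}{\Lambda^3}\,(K-1)^{-\beta}.
\end{align*}
For fixed $K$ and $\Lambda$, the ratio of this number to $K^{-\beta}$ is unbounded as $\beta\to\infty$. A bound $CK^{-\beta}$ with $C$ independent of $\beta$ therefore requires a threshold for $K$ that depends on $\beta$, as in Theorem \ref{thm:quad}.

\section*{Conclusion}
Under the scaling and decay assumptions of \cite{B15}, both error estimates for the fast algorithm follow from comparing one matrix polynomial over two nested index sets. Sparsity confines the error to a few small components of the vector, and the spectral theorem bounds their effect. The shape of the hyperbolic cross enters each proof through a single inequality.

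\end{document}
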